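\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\haus}{\operatorname{haus}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\eps}{\varepsilon}

\title[Multivalued perturbations of sweeping processes]{A unified existence
theorem for multivalued perturbations of integro-differential prox-regular
sweeping processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Integro-differential prox-regular sweeping processes in Hilbert spaces are
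known to be solvable when the multivalued perturbation is Lipschitz with
nonconvex values, and also when it is convex valued and a compactness
condition holds. We prove existence under a single one-sided condition which
covers both situations. This answers a question of Jourani, Narv\'aez and
Vilches. The condition is stable under sums. It holds for Osgood continuous
multimappings with unbounded nonconvex values, for condensing multimappings
with mixed semicontinuity, and for convex valued one-sided Lipschitz
multimappings without any compactness. An example shows that, for nonconvex
values, the one-sided Lipschitz property and H\"older continuity on the
constraint set do not suffice.
\end{abstract}

\keywords{Sweeping process, prox-regular set, Volterra integral, Lipschitz
multimapping, one-sided Lipschitz condition, measure of noncompactness,
selection}

\maketitle

\section{Introduction}

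Let $C(t)$, $t\in I:=[T_0,T]$, be a moving closed subset of a Hilbert space
$H$. The sweeping process $-\dot x(t)\in N_{C(t)}x(t)$ goes back to Moreau
\cite{Mor} for convex sets. It was extended to prox-regular sets in
\cite{CG}, single-valued Lipschitz forces were added in \cite{ET}, and a
Volterra memory term in \cite{BHT}. This paper concerns the problem
\begin{equation}\label{eq-P}
\begin{cases}
-\dot x(t)\in N_{C(t)}x(t)+f_1(t,x(t))+\int_{T_0}^tf_2(t,s,x(s))\,ds
+F(t,x(t))\quad\text{a.e.},\\
x(T_0)=x_0\in C(T_0),
\end{cases}
\end{equation}
where the sets $C(t)$ are prox-regular and $F$ is a multimapping.

Two kinds of existence theorems are available for \eqref{eq-P}. Haddad, Gaouir
and Thibault \cite[Theorem 3.3]{HGT} use successive approximations. Their $F$
has closed nonconvex values, is globally Lipschitz in $x$, and satisfies
$F(t,x)\subset\gamma(t)\B$ with $\gamma$ integrable. Jourani, Narv\'aez and
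Vilches \cite[Theorem 7]{JNV1} use a fixed point theorem. Their $F$ is convex
valued and upper semicontinuous, and either $F$ satisfies an estimate in a
measure of noncompactness or the sets $C(t)$ are ball-compact; the latter case
is due to \cite{PTV}. Neither theorem contains the other. In
\cite[Section 8]{JNV1} the authors ask for a single structural condition, of
dissipative or one-sided Lipschitz type, that subsumes both. Their later paper
\cite{JNV2} proves a Filippov estimate for one-sided Lipschitz perturbations,
but existence there still rests on one of the two compactness hypotheses.

We give such a condition. It asks that $F$ have a \emph{core}: a possibly
discontinuous vector field which satisfies a one-sided inequality along weakly
convergent sequences, and whose convex regularization lies in $F$ almost
everywhere along each absolutely continuous arc. Theorem \ref{th-core} shows
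that \eqref{eq-P} is then solvable. The main result, Theorem \ref{th-main},
shows that the condition holds whenever $F$ contains a finite sum of
multimappings of the following types.
\begin{itemize}
\item[(I)] Multimappings with closed, possibly unbounded and nonconvex values
which are Lipschitz (or Osgood) continuous up to finite partitions of bounded
sets. This class includes those of \cite{HGT} and the condensing ones of
\cite{JNV1}.
\item[(II)] Asymptotically hypomonotone multimappings. This property is
automatic when the sets $C(t)$ are ball-compact.
\item[(III)] Convex valued one-sided Lipschitz multimappings, with no
compactness assumption on $F$ or on $C$.
\end{itemize}
In types I and II, the multimapping need only be, at each point, either lower
semicontinuous or convex valued with closed graph.

The main work lies in two selection theorems, Propositions \ref{prop-I} and
\ref{prop-III}. The first shows in particular that a Lipschitz multimapping
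with noncompact values has a selection which increases the measure of
noncompactness by at most a fixed factor. The second turns the one-sided
Lipschitz condition, in which the velocity depends on the comparison point,
into a property of one selection. To our knowledge both are new. Proposition
\ref{prop-ex} shows that the plain one-sided Lipschitz condition cannot serve
as the unifying hypothesis.

Several ideas come from earlier work. Our one-sided inequality is a variant of
Browder's condition $(S)_+$ \cite{Bro}, which was applied to differential
inclusions in \cite{CCL}. For equations without constraint, sums of
dissipative and compact or condensing mappings were treated by Volkmann
\cite{Vol} and Schmidt \cite{Sch}. Tolstonogov \cite{Tol} studied, in Banach
spaces and without constraint, sums of a Lipschitz multimapping and one with
mixed semicontinuity. See also \cite{Don} for one-sided Lipschitz inclusions,
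\cite{Bot} for condensing perturbations of accretive operators, and \cite{HT}
for mixed semicontinuous perturbations of sweeping processes. The reduction of
a lower semicontinuous inclusion to a convex one, through a selection whose
discontinuities are avoided by trajectories, is due to Bressan \cite{Bre,BC}.

Section \ref{sect-prel} collects the tools. Section \ref{sect-main} contains
the results and their proofs.

\section{Preliminaries}\label{sect-prel}

Throughout, $H$ is a separable real Hilbert space, $\B$ is its closed unit
ball, and $\rightharpoonup$ denotes weak convergence. We write $d(x,S)$ for
the distance from $x$ to $S$, $\haus$ for the Hausdorff distance, and
$\beta(S)$ for the infimum of the $r>0$ such that finitely many balls of
radius $r$ cover $S$. The proximal normal cone to $S$ at $x$ is $N_Sx$. If $S$
is $R$-prox-regular, $R\in\,]0,\infty]$, then (see \cite{PRT})
\begin{equation}\label{eq-hypo}
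\langle\varsigma_1-\varsigma_2,x_1-x_2\rangle\ge
-\frac{\|\varsigma_1\|+\|\varsigma_2\|}{2R}\|x_1-x_2\|^2
\quad\text{for }x_i\in S,\ \varsigma_i\in N_Sx_i.
\end{equation}

Measurability refers to the Lebesgue $\sigma$-field $\mathcal L(I)$ on $I$,
and to the trace of $\mathcal L(I)\otimes\mathcal B(H)$ on subsets of
$I\times H$. We use the following facts from \cite[Chapter III]{CV}.
Carath\'eodory functions are jointly measurable. A multimapping $M$ from any
measurable space into $H$, with nonempty closed values, is measurable if and
only if all the functions $d(w,M(\cdot))$ are; it then has a Castaing
representation, that is, a pointwise dense sequence of measurable selections.
The projection on $I$ of a measurable subset of $I\times H$ is measurable. A
multimapping on $I$ with nonempty values and measurable graph has a measurable
selection.

We fix once and for all a continuous concave function $\omega:\R_+\to\R_+$
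with
\[
\omega(0)=0,\qquad\omega(r)\ge r,\qquad\int_0^1\frac{dr}{\omega(r)}=+\infty.
\]
It is an increasing bijection, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$.
Examples are $\omega(r)=r$ and $\omega(r)=r+r\log(1+1/r)$.

\begin{definition}
Let $\kappa\ge0$. A bounded set $\Gamma\subset H\times H$ is
\emph{asymptotically $\kappa$-hypomonotone} if
\[
\liminf_n\,\langle z_n,x_n-x\rangle\ge-\kappa\,\rho\,\omega(\rho)
\]
whenever $(x_n,z_n)\in\Gamma$, $x_n\rightharpoonup x\in H$ and
$\|x_n-x\|\to\rho$. We apply the same term to a mapping or multimapping whose
graph has this property.
\end{definition}

For a sequence $(x_n)$ as in the definition, weak convergence gives
\begin{equation}\label{eq-finite}
\{z_n\}\subset L+r\B\ \text{ with $L$ finite}\quad\Longrightarrow\quad
\liminf_n\,\langle z_n,x_n-x\rangle\ge-r\rho.
\end{equation}

For a bounded set $\Gamma\subset H\times H$ and a point $x$ in the closure of
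its first projection, put
\[
\Gamma^\sharp(x):=\bigcap_{\delta>0}
\cco\{z:\ (y,z)\in\Gamma,\ \|y-x\|<\delta\}.
\]
This set is nonempty, convex and weakly compact.

\begin{lemma}\label{lem-hull}
{\rm(a)} $\Gamma^\sharp(x)$ is the closed convex hull of the set of weak
limits of sequences $(z_n)$ with $(y_n,z_n)\in\Gamma$ and $y_n\to x$.

{\rm(b)} If $\Gamma$ is asymptotically $\kappa$-hypomonotone, so is
$\Gamma^\sharp$.
\end{lemma}

\begin{proof}
For $w\in\Gamma^\sharp(x)$, $p\in H$ and $\eps>0$, the definition yields
$(y,z)\in\Gamma$ with
\begin{equation}\label{eq-obs}
\|y-x\|<\eps,\qquad\langle z,p\rangle<\langle w,p\rangle+\eps.
\end{equation}
(a) The weak limits in question belong to $\Gamma^\sharp(x)$. Conversely, by
\eqref{eq-obs} and weak compactness, for each $w\in\Gamma^\sharp(x)$ and each
$p$ one of these limits $z$ satisfies $\langle z,p\rangle\le\langle
w,p\rangle$. The separation theorem gives the assertion.

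(b) Let $w_n\in\Gamma^\sharp(x_n)$, $x_n\rightharpoonup x$ and
$\|x_n-x\|\to\rho$. Apply \eqref{eq-obs} at $x_n$ with $p=x_n-x$ and
$\eps=1/n$ to get $(y_n,z_n)\in\Gamma$. Then $y_n\rightharpoonup x$,
$\|y_n-x\|\to\rho$, and
$\liminf\langle w_n,x_n-x\rangle\ge\liminf\langle z_n,y_n-x\rangle
\ge-\kappa\rho\,\omega(\rho)$.
\end{proof}

The next lemma provides moving spheres which no absolutely continuous arc can
follow.

\begin{lemma}\label{lem-theta}
There is a Borel function $\theta:\R\to[0,1]$ such that
$\{t\in I:\psi(t)=\theta(t)\}$ is null for every absolutely continuous
$\psi:I\to\R$.
\end{lemma}

\begin{proof}
Let $\tau_k(t)\in\{0,1\}$ be the $k$-th binary digit of the fractional part of
$t$, and put $\theta:=\sum_{n\ge1}2^{-n}\tau_{2n}$. On each dyadic interval of
length $4^{-n}$, the function $\theta$ is uniformly distributed over an
interval of length $2^{-n}$. Suppose that $E:=\{\psi=\theta\}$ has Lebesgue
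measure $|E|>0$. Take a density point $t_0\in E$ at which $\psi$ is
differentiable, and let $J_n\ni t_0$ be the dyadic interval of length
$4^{-n}$. With $L:=|\dot\psi(t_0)|+1$, we have
$|\theta-\theta(t_0)|\le L4^{-n}$ on $E\cap J_n$ for large $n$. Hence
$|E\cap J_n|/|J_n|\le2L2^{-n}\to0$, a contradiction.
\end{proof}

\section{Main Results}\label{sect-main}

\subsection{Hypotheses on the data}

Put $\Delta:=\{(t,s)\in I^2:s\le t\}$.

\medskip\noindent
$\mathcal H(C)$. The sets $C(t)$ are nonempty, closed and $R$-prox-regular.
There is a nondecreasing absolutely continuous $\upsilon:I\to\R$ with
$d(y,C(t))\le d(y,C(s))+|\upsilon(t)-\upsilon(s)|$ for all $y\in H$ and
$s,t\in I$.

\medskip\noindent
$\mathcal H(f_1)$. The mapping $f_1:I\times H\to H$ is measurable in $t$, and
$\|f_1(t,x)\|\le\beta_1(t)(1+\|x\|)$ with $\beta_1\in L^1(I)$. For each
$\eta>0$, $f_1(t,\cdot)$ is $L_1^\eta(t)$-Lipschitz on $\eta\B$, with
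$L_1^\eta\in L^1(I)$.

\medskip\noindent
$\mathcal H(f_2)$. The mapping $f_2:\Delta\times H\to H$ is measurable in
$(t,s)$, and $\|f_2(t,s,x)\|\le g(t,s)(1+\|x\|)$ for $x\in C(s)$, with
$g\in L^1(\Delta)$. For each $\eta>0$, $f_2(t,s,\cdot)$ is
$L_2^\eta(t,s)$-Lipschitz on $\eta\B$, with $L_2^\eta\in L^1(\Delta)$.

\medskip
These three hypotheses follow from the corresponding ones in
\cite{HGT,JNV1}. For $\eta>0$ let $D_\eta(t):=C(t)\cap\eta\B$. Our structural
condition on the perturbation $F:\gph C\rightrightarrows H$ is the following.

\medskip\noindent
$\mathcal H(F)$. There is $\gamma_0\in L^1(I,\R_+)$ such that, for every
$\eta>0$, there exist $\kappa\in L^1(I,\R_+)$ and a measurable mapping
$\varphi:\gph D_\eta\to H$ with these properties:
\begin{itemize}
\item[(K1)] $\|\varphi(t,x)\|\le\gamma_0(t)(1+\|x\|)$;
\item[(K2)] $\varphi(t,\cdot)$ is asymptotically $\kappa(t)$-hypomonotone for
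each $t$;
\item[(K3)] for every absolutely continuous $u:I\to H$, one has
$\varphi^\sharp(t,u(t))\subset F(t,u(t))$ for almost all $t$ such that
$u(t)\in D_\eta(t)$.
\end{itemize}
Here $\varphi^\sharp(t,\cdot):=(\gph\varphi(t,\cdot))^\sharp$. We call
$\varphi$ a \emph{core} of $F$ at level $\eta$.

\medskip
We now define the three classes for which $\mathcal H(F)$ will be verified.
Call a multimapping $F:\gph C\rightrightarrows H$ with nonempty closed values
\emph{regular} if:
\begin{itemize}
\item[(R1)] $(t,x)\mapsto d(w,F(t,x))$ is measurable for every $w\in H$;
\item[(R2)] $d(0,F(t,x))\le\gamma(t)(1+\|x\|)$ for some integrable
$\gamma:I\to\,]0,\infty[$;
\item[(R3)] for each $(t,x)\in\gph C$, either $F(t,\cdot)$ is lower
semicontinuous at $x$ relative to $C(t)$, or $F(t,x)$ is convex and contains
every weak limit of a sequence $z_n\in F(t,x_n)$ with $C(t)\ni x_n\to x$.
\end{itemize}
For a regular $F$ and $x\in D_\eta(t)$, put
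$F_\eta(t,x):=F(t,x)\cap6\gamma(t)(1+\eta)\B$. In each definition below, the
stated property must hold for every $\eta>0$ and $t\in I$, with an integrable
function $k=k_\eta:I\to\,]0,\infty[$.

\medskip\noindent
\textbf{Type I.} $F$ is regular, and for each $\delta>0$ every subset of
$D_\eta(t)$ of diameter at most $\delta$ is a finite union of sets $U$ such
that
\begin{equation}\label{eq-typeI}
d(z,F(t,y))\le k(t)\,\omega(\delta)\quad\text{for all }x,y\in U,\
z\in F_\eta(t,x).
\end{equation}

\noindent
\textbf{Type II.} $F$ is regular, and $F_\eta(t,\cdot)$ is asymptotically
$k(t)$-hypomonotone.

\medskip\noindent
\textbf{Type III.} $F$ is defined on $I\times H$, has nonempty closed convex
values, is measurable in $t$, and satisfies
$F(t,x)\subset\gamma(t)(1+\|x\|)\B$ with $\gamma\in L^1(I,\R_+)$. The graph of
$F(t,\cdot)$ is sequentially closed for the strong$\times$weak topology. For
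all $x,y\in\eta\B$ and $v\in F(t,y)$ there is $z\in F(t,x)$ with
\begin{equation}\label{eq-OSL}
\langle z-v,x-y\rangle\ge-k(t)\|x-y\|^2.
\end{equation}

With the sign convention of \eqref{eq-P}, inequality \eqref{eq-OSL} is the
usual one-sided Lipschitz condition. It is enough to have these hypotheses for
almost every $t$, since $F(t,\cdot)$ may be replaced by $\{0\}$ on a null set
of times.

\begin{rem}\label{rem-classes}
(a) Let $F:I\times H\rightrightarrows H$ have nonempty closed values, be
measurable in $t$, and satisfy (R2). Suppose that on each ball $\eta\B$
\[
\haus(F(t,x),F(t,y))\le k_\eta(t)\,\omega(\|x-y\|)+\varpi_t(\|K(x-y)\|),
\]
where $K$ is a compact linear operator and $\varpi_t$ is an arbitrary modulus
of continuity. Then $F$ is regular. It is of type I with constant $2k_\eta$,
because a bounded set splits into finitely many parts whose images under $K$
are as small as we wish. The case $K=0$, $\omega(r)=r$ includes the
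multimappings of \cite{HGT}.

(b) Let $F$ be regular and condensing, in the sense that
$\beta(F(t,B))\le k(t)\omega(\beta(B))$ for $B\subset D_\eta(t)$. Then $F$ is
of type I with constant $4k$. Indeed, if $B$ has diameter at most $\delta$,
cover $F(t,B)$ by finitely many balls of radius $2k(t)\omega(\delta)$, and
sort the points $x\in B$ according to which of these balls $F(t,x)$ meets.

(c) If the sets $C(t)$ are ball-compact, every regular $F$ is of type II,
since only $\rho=0$ occurs. A regular $F$ which is defined on $I\times H$, has
compact values and satisfies \eqref{eq-OSL} is also of type II. To see this,
match $z_n\in F(t,x_n)$ with $v_n\in F(t,x)$ by \eqref{eq-OSL}, and note that
$\langle v_n,x_n-x\rangle\to0$.

(d) The perturbations of \cite{JNV1} are regular. They are convex valued, of
linear growth, with strong$\times$weak closed graph, and
$t\mapsto\gph F(t,\cdot)$ is measurable. If $(x_n,z_n)_n$ is a Castaing
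representation of the latter, then (R1) follows from
\[
d(w,F(t,x))=\sup_j\,\inf\{\|w-z_n(t)\|:\ \|x_n(t)-x\|<1/j\}.
\]
\end{rem}

\subsection{Existence in the presence of a core}

We use the following result of Edmond and Thibault
\cite[Proposition 1]{ET}. Under $\mathcal H(C)$, let $[t',t'']\subset I$,
$h\in L^1([t',t''],H)$ and $x'\in C(t')$. Then there is a unique absolutely
continuous $x$ on $[t',t'']$ with $x(t')=x'$, $x(t)\in C(t)$ and
$-\dot x(t)\in N_{C(t)}x(t)+h(t)$ a.e. It satisfies
\begin{equation}\label{eq-ET}
\|\dot x(t)+h(t)\|\le\|h(t)\|+\dot\upsilon(t)\quad\text{a.e.}
\end{equation}
For a bounded measurable selection $y$ of $C$, write
\[
(Vy)(t):=f_1(t,y(t))+\int_{T_0}^tf_2(t,s,y(s))\,ds.
\]

\begin{theorem}\label{th-core}
Assume $\mathcal H(C)$, $\mathcal H(f_1)$, $\mathcal H(f_2)$ and
$\mathcal H(F)$, and let $x_0\in C(T_0)$. Put
\begin{gather*}
a(t):=\gamma_0(t)+\beta_1(t)+\int_{T_0}^tg(t,s)\,ds,\\
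\eta:=\big(1+\|x_0\|+\upsilon(T)-\upsilon(T_0)\big)
\exp\Big(4\int_{T_0}^Ta(t)\,dt\Big).
\end{gather*}
Then there are an absolutely continuous $x:I\to\eta\B$ with $x(T_0)=x_0$ and
a mapping $z\in L^1(I,H)$ such that, for a.e.\ $t$,
\[
-\dot x(t)\in N_{C(t)}x(t)+(Vx)(t)+z(t),\qquad z(t)\in F(t,x(t)).
\]
Moreover, $\|z(t)\|\le\gamma_0(t)(1+\|x(t)\|)$ and
$\|\dot x(t)\|\le b(t):=4\eta\,a(t)+\dot\upsilon(t)$ a.e.
\end{theorem}

\begin{proof}
Let $\varphi$ be a core at level $\eta$, with $\kappa$ as in (K2).

\smallskip\noindent
\textbf{Step 1. Approximate solutions.}
For $n\ge1$ choose $T_0=t_0<\dots<t_N=T$ with $t_{i+1}-t_i<1/n$ and
$\upsilon(t_{i+1})-\upsilon(t_i)<1/n$. Put $x_n(T_0)=x_0$ and
$\mu_n(t):=1+\max_{s\le t}\|x_n(s)\|$. Suppose that $x_n$ is defined on
$[T_0,t_i]$, that $y_n$ is defined on $[T_0,t_i[$, and that
$\mu_n(t_i)\le\eta$.

For $t\in[t_i,t_{i+1}[$ we have $d(x_n(t_i),C(t))<1/n$. A Castaing
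representation of $C$ therefore gives a measurable $y_n(t)\in C(t)$ with
$\|y_n(t)-x_n(t_i)\|<1/n$. Since $\|y_n(t)\|\le\mu_n(t_i)\le\eta$, we may put
\[
z_n(t):=\varphi(t,y_n(t)),\qquad h_n(t):=z_n(t)+(Vy_n)(t).
\]
Extend $x_n$ to $[t_i,t_{i+1}]$ by solving
$-\dot x_n\in N_{C(t)}x_n+h_n$. For $s\le t<t_{i+1}$ we have
$1+\|y_n(s)\|\le2\mu_n(t)$. Hence $\|h_n\|\le2a\mu_n$ and, by \eqref{eq-ET},
$\|\dot x_n\|\le4a\mu_n+\dot\upsilon$ a.e.\ on $[T_0,t_{i+1}]$. Gronwall's
lemma gives $\mu_n(t_{i+1})\le\eta$, so the construction reaches $T$. Put
$y_n(T):=x_n(T)$. We obtain
\begin{equation}\label{eq-bounds}
\|h_n\|\le2\eta a,\qquad\|\dot x_n\|\le b,\qquad\|\dot x_n+h_n\|\le b,\qquad
\sup_I\|y_n-x_n\|\to0.
\end{equation}

\noindent
\textbf{Step 2. Uniform convergence.}
The $x_n$ are bounded and equicontinuous, and the $z_n$ are integrably
bounded. Along a subsequence, $z_n\rightharpoonup z$ in $L^1(I,H)$ and
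$x_n(t)\rightharpoonup x(t)$ for every $t$, with
$\|x(t)-x(s)\|\le\int_s^tb$ for $s\le t$. Put $e_n:=x_n-x$. By the
Arzel\`a--Ascoli theorem we may also suppose that $\|e_n(\cdot)\|$ converges
uniformly to a continuous function $\rho$. Expanding the square gives
\begin{equation}\label{eq-double}
\lim_n\lim_p\|x_n(t)-x_p(t)\|=\lim_n\lim_p\|y_n(t)-y_p(t)\|=\sqrt2\,\rho(t).
\end{equation}
By \eqref{eq-hypo} and \eqref{eq-bounds},
\begin{equation}\label{eq-energy}
\tfrac12\|x_n(t)-x_p(t)\|^2\le\int_{T_0}^t\frac bR\|x_n-x_p\|^2
-\int_{T_0}^t\langle h_n-h_p,x_n-x_p\rangle.
\end{equation}
We have $y_n(s)\rightharpoonup x(s)$ and $\|y_n(s)-x(s)\|\to\rho(s)$. Thus
(K2), the last relation in \eqref{eq-bounds} and Fatou's lemma yield
\[
\liminf_n\int_{T_0}^t\langle z_n,e_n\rangle\ge
-\int_{T_0}^t\kappa\rho\,\omega(\rho).
\]
By dominated convergence, $\lim_p\int_{T_0}^t\langle z_n,e_p\rangle=0$ for
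each $n$, and
\[
\lim_n\lim_p\int_{T_0}^t\langle z_p,e_n\rangle
=\lim_n\int_{T_0}^t\langle z,e_n\rangle=0.
\]
Since $x_n-x_p=e_n-e_p$, it follows that
\[
\liminf_n\liminf_p\int_{T_0}^t\langle z_n-z_p,x_n-x_p\rangle\ge
-2\int_{T_0}^t\kappa\rho\,\omega(\rho).
\]
Put $\rho_*(t):=\max_{s\le t}\rho(s)$ and
$L(t):=L_1^\eta(t)+\int_{T_0}^tL_2^\eta(t,s)\,ds$. In \eqref{eq-energy}, bound
$Vy_n-Vy_p$ by the Lipschitz hypotheses, and let $p\to\infty$ and then
$n\to\infty$. By \eqref{eq-double}, dominated convergence and
$r\le\omega(r)$,
\[
\rho(t)^2\le W(t):=2\int_{T_0}^tc\,\rho_*\,\omega(\rho_*),\qquad
c:=\frac bR+L+\kappa\in L^1(I).
\]
As $W$ is nondecreasing, $\rho_*\le\sqrt W$. Hence
$(\sqrt W)'\le c\,\omega(\sqrt W)$ a.e.\ on $\{W>0\}$. Since $W(T_0)=0$ and
$\int_0^1dr/\omega(r)=\infty$, we get $W\equiv0$. So $x_n\to x$ and
$y_n\to x$ uniformly, and $x(t)\in D_\eta(t)$ for all $t$.

\smallskip\noindent
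\textbf{Step 3. Passage to the limit.}
By Mazur's lemma and (K3), for a.e.\ $t$,
\[
z(t)\in\bigcap_j\cco\{z_n(t):n\ge j\}\subset\varphi^\sharp(t,x(t))
\subset F(t,x(t)).
\]
Together with (K1), this also gives the bound on $z$. Next,
$h_n\rightharpoonup h:=z+Vx$ in $L^1(I,H)$, and $\|h\|\le2\eta a$. Let
$\bar x$ solve $-\dot{\bar x}\in N_{C(t)}\bar x+h$ with $\bar x(T_0)=x_0$.
Inequality \eqref{eq-energy} holds with $(\bar x,h)$ in place of $(x_p,h_p)$.
Its last integral then tends to $0$, because $x_n-\bar x$ converges uniformly.
Thus $\|x(t)-\bar x(t)\|^2\le\frac2R\int_{T_0}^tb\,\|x-\bar x\|^2$, and
$x=\bar x$ by Gronwall's lemma.
\end{proof}

\subsection{Construction of cores}

\begin{proposition}\label{prop-I}
Under $\mathcal H(C)$, every multimapping $F$ of type I or II satisfies
$\mathcal H(F)$ with $\gamma_0=6\gamma$.
\end{proposition}

\begin{proof}
Fix $\eta$, and write $D=D_\eta$ and $k=k_\eta$. Let $(w_l)_{l\ge0}$ be dense
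in $H$, with $w_0=0$. On $\gph D$ define
\[
r_0:=\gamma(t)(2+\|x\|),\qquad r_j:=2^{-j}\gamma(t),\qquad
\delta_j:=\omega^{-1}\Big(\frac{r_j}{8k(t)}\Big)\quad(j\ge1).
\]
Only $r_0$ depends on $x$. The core will be a limit of mappings
$w_{l_j(t,x)}$, with integer-valued functions $l_j$.

\smallskip\noindent
\textbf{Step 1. Allowed transitions.}
For $j\ge1$ and $l,l'\ge0$ consider the inequalities
\begin{equation}\label{eq-trans}
d(w_{l'},F(t,x))<r_j,\qquad\|w_{l'}-w_l\|<2r_{j-1}.
\end{equation}
If $d(w_l,F(t,x))<r_{j-1}$, then by density some $l'$ satisfies
\eqref{eq-trans}; let $n_{j,l}(t,x)$ be the least one. Otherwise put
$n_{j,l}(t,x):=0$. These functions are measurable by (R1). Define
\[
N_{j,l}(t,x):=\sup\{n_{j,l}(t,y):\ y\in D(t),\ \|y-x\|<\delta_j(t)\}
\le\infty.
\]
Let $E_{j,l,l'}$ be the set of $(t,x)\in\gph D$ which satisfy
\eqref{eq-trans} and $l'\le N_{j,l}(t,x)$.

The last condition reads $d(x,Y(t))<\delta_j(t)$, where
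$Y(t):=\{y\in D(t):n_{j,l}(t,y)\ge l'\}$. The function $d(x,Y(t))$, with
values in $[0,\infty]$, is continuous in $x$, and it is measurable in $t$ by
the projection theorem. So $E_{j,l,l'}$ is measurable, and it has the
following properties.
\begin{itemize}
\item[(i)] If $d(w_l,F(t,x))<r_{j-1}$, then $(t,x)\in E_{j,l,l'}$ for
$l'=n_{j,l}(t,x)$.
\item[(ii)] If $(t,x)\in E_{j,l,l'}$ and $F(t,\cdot)$ is lower semicontinuous
at $x$, then the section $E_{j,l,l'}(t)$ is a neighborhood of $x$ in $D(t)$.
\end{itemize}

\noindent
\textbf{Step 2. The selection.}
Let $(a_i,s_i)_i$ enumerate the pairs formed by a point $w_l$ and a positive
rational number. Let $B_i(t)$ be the open ball with center $a_i$ and radius
$s_i(1+\theta(t))$, with $\theta$ from Lemma \ref{lem-theta}. For each $t$
these balls form a base of the topology of $H$. By the projection theorem the
sets
\[
I_{i,j,l,l'}:=\{t\in I:\ B_i(t)\cap D(t)\subset E_{j,l,l'}(t)\}
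\]
are measurable. Arrange the pairs $(i,l')$ in a sequence.

Put $l_0\equiv0$, so that $d(w_{l_0},F(t,x))<r_0$ by (R2). Suppose that
$l:=l_{j-1}(t,x)$ is defined and that $d(w_l,F(t,x))<r_{j-1}$. Call $(i,l')$
\emph{admissible} at $(t,x)$ if $x\in B_i(t)$ and $t\in I_{i,j,l,l'}$. If
there is an admissible pair, let $l_j(t,x)$ be the second entry of the first
one. Otherwise let $l_j(t,x):=n_{j,l}(t,x)$. Then $l_j$ is measurable, and in
both cases
\begin{equation}\label{eq-chain}
(t,x)\in E_{j,\,l_{j-1}(t,x),\,l_j(t,x)}.
\end{equation}
So the induction continues. By \eqref{eq-trans}, the limit
$\varphi:=\lim_jw_{l_j}$ exists and is a measurable selection of $F$ on
$\gph D$. It satisfies
\begin{equation}\label{eq-tail}
\|\varphi-w_{l_j}\|\le4r_j\quad(j\ge1),\qquad
\|\varphi\|\le\sum_{j\ge0}2r_j\le6\gamma(t)(1+\|x\|).
\end{equation}
This gives (K1). It also gives (K2) for type II, because
$\varphi(t,x)\in F_\eta(t,x)$.

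\smallskip\noindent
\textbf{Step 3. Property (K3).}
Let $x\in D(t)$ lie on none of the spheres $\partial B_i(t)$. We claim that
$\varphi^\sharp(t,x)\subset F(t,x)$. Under the second alternative of (R3),
this follows from Lemma \ref{lem-hull}(a).

Suppose that $F(t,\cdot)$ is lower semicontinuous at $x$. We show by induction
that each $l_j(t,\cdot)$ is constant near $x$. Assume this for $l_{j-1}$. By
(i) and (ii) there is an admissible pair at $(t,x)$. Consider the first one
and the finitely many pairs preceding it. For each of them, the truth of
$y\in B_i(t)$ is constant for $y$ near $x$. Hence $l_j(t,\cdot)$ is constant
near $x$. By \eqref{eq-tail}, $\varphi(t,\cdot)$ is continuous at $x$, so
$\varphi^\sharp(t,x)=\{\varphi(t,x)\}\subset F(t,x)$. This proves the claim.

Now let $u$ be absolutely continuous. Lemma \ref{lem-theta}, applied to the
functions $\|u(\cdot)-a_i\|/s_i-1$, shows that
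$u(t)\notin\bigcup_i\partial B_i(t)$ for a.e.\ $t$. This proves (K3).

\smallskip\noindent
\textbf{Step 4. Property (K2) for type I.}
Fix $t$ and omit it. We claim that
\begin{equation}\label{eq-claim}
l_j\text{ takes finitely many values on every }B\subset D
\text{ of diameter at most }2\delta_j.
\end{equation}
We argue by induction on $j\ge1$. Since $l_0\equiv0$ and $(\delta_j)$
decreases, $l_{j-1}$ takes finitely many values on $B$. By \eqref{eq-chain},
$l_j\le N_{j,l_{j-1}}$. So it suffices to show, for each value $l$ of
$l_{j-1}$ on $B$, that $n_{j,l}$ is bounded on
$B':=\{y\in D:d(y,B)<\delta_j\}$.

The diameter of $B'$ is at most $4\delta_j$. Split $B'$ into finitely many
sets $U$ which satisfy \eqref{eq-typeI} with $\delta=4\delta_j$ and on which
the norm varies by at most $1$. If $n_{j,l}$ does not vanish identically on
$U$, there are $y_0\in U$ and $z\in F(y_0)$ with $\|z-w_l\|<r_{j-1}(y_0)$.
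Since $l$ is a value of $l_{j-1}$, \eqref{eq-trans} gives
\[
\|z\|\le2\gamma(2+\eta)+\sum_{i\ge1}2r_i\le6\gamma(1+\eta).
\]
Hence $d(z,F(y))\le k\,\omega(4\delta_j)\le r_j/2$ for all $y\in U$. Choose
$l'$ with $\|w_{l'}-z\|<r_j/2$. For all $y\in U$ we then have
\[
d(w_{l'},F(y))<r_j,\qquad
\|w_{l'}-w_l\|<r_{j-1}(y_0)+r_j/2\le2r_{j-1}(y).
\]
So $n_{j,l}\le l'$ on $U$, and \eqref{eq-claim} follows.

Let $x_n\in D$, $x_n\rightharpoonup x$ and $\|x_n-x\|\to\rho$. The case
$\rho=0$ is trivial. If $0<2\rho\le\delta_1$, let $j$ be the largest index
with $2\rho\le\delta_j$. A tail of $(x_n)$ has diameter at most $2\delta_j$,
and $r_j=16k\,\omega(\delta_{j+1})\le32k\,\omega(\rho)$. By \eqref{eq-claim},
\eqref{eq-tail} and \eqref{eq-finite},
\[
\liminf_n\,\langle\varphi(x_n),x_n-x\rangle\ge-4r_j\rho
\ge-128k\,\rho\,\omega(\rho).
\]
If $2\rho>\delta_1$, then $\gamma=16k\,\omega(\delta_1)\le32k\,\omega(\rho)$,
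so $\|\varphi(x_n)\|\le192(1+\eta)k\,\omega(\rho)$. Thus (K2) holds with
$\kappa=192(1+\eta)k$.
\end{proof}

\begin{proposition}\label{prop-III}
Under $\mathcal H(C)$, every multimapping $F$ of type III satisfies
$\mathcal H(F)$ with $\gamma_0=\gamma$.
\end{proposition}

\begin{proof}
Fix $\eta$ and an orthonormal basis of $H$. Let $P_n$ be the orthogonal
projection onto the span of its first $n$ vectors (the identity if
$n\ge\dim H$), and let $Q_n:=\mathrm{Id}-P_n$. Let $S$ be the set of finite
rational combinations of basis vectors lying in $\eta\B$. It is countable and
dense in $\eta\B$. For $x\in\eta\B$ put
\[
A(t,x):=F(t,x)+k(t)x,\qquad
\sigma(t,x,p):=\max_{v\in A(t,x)}\langle v,p\rangle.
\]
Then $A(t,x)\subset M(t)\B$, where $M:=(1+\eta)\gamma+\eta k$. We omit $t$
when it is fixed. By \eqref{eq-OSL},
\begin{equation}\label{eq-mono}
\sigma(x,x-y)\ge\langle v,x-y\rangle\quad\text{for }x,y\in\eta\B,\ v\in A(y).
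\end{equation}
The aim is to choose, for each $\xi\in S$, one vector $v\in A(\xi)$ such that
$\langle v,Q_n\xi\rangle$ is almost nonnegative for a whole sequence of
indices $n$.

\smallskip\noindent
\textbf{Step 1. An inequality at one scale.}
For each $\xi\in S$ take a Castaing representation of $A(\cdot,\xi)$. List all
pairs formed by a point of $S$ and a member of its representation as
$(\xi_a,v_a(\cdot))_{a\in\N}$. For $n\ge1$ and $\eps>0$, let $\nu(t,n,\eps)$
be the least integer $n'>n$ with the following property: for each $a$ with
$\xi_a\in P_nH$ there is $b$ such that
\begin{equation}\label{eq-net}
\|\xi_a-\xi_b\|<\eps^2,\qquad\|P_n(v_a(t)-v_b(t))\|<\eps,\qquad
\|Q_{n'}v_b(t)\|<\eps.
\end{equation}
The pairs $(\xi_a,P_nv_a(t))$ concerned form a bounded subset of a
finite-dimensional space. So finitely many indices $b$ suffice for the first
two inequalities, and $\nu$ is finite. It is measurable in $t$, since its
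definition involves countably many measurable conditions.

Let $y\in S\cap P_nH$, $q\in P_nH\cap\eta\B$ and $w\in\eta\B$, with
$\|P_{\nu(n,\eps)}w\|\le\eps$. Let $s\ge\eps/2$ be such that
$y':=y+s(q+w)\in\eta\B$. We claim that
\begin{equation}\label{eq-step}
\sigma(y',q+w)\ge\sigma(y,q)-c_0\eps,\qquad c_0:=1+2\eta+5M.
\end{equation}
Choose $a$ with $\xi_a=y$ and $\langle v_a,q\rangle\ge\sigma(y,q)-\eps$, and
then $b$ as in \eqref{eq-net}. By \eqref{eq-mono},
\begin{align*}
s\,\sigma(y',q+w)&\ge\sigma(y',y'-\xi_b)-M\eps^2
\ge\langle v_b,y'-\xi_b\rangle-M\eps^2\\
&\ge s\langle v_b,q+w\rangle-2M\eps^2.
\end{align*}
Moreover, $\langle v_b,q\rangle\ge\sigma(y,q)-\eps-\eta\eps$ and
$\langle v_b,w\rangle\ge-M\eps-\eta\eps$. Dividing by $s$ gives
\eqref{eq-step}.

\smallskip\noindent
\textbf{Step 2. Choice of the scales.}
Put $\eps_m:=2^{-m}$. Let $(m(i))_{i\ge0}$ be the nondecreasing sequence in
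which each integer $m\ge1$ occurs exactly $\lceil4^m\eta^2\rceil$ times.
Define
\[
j_0:=1,\qquad j_{i+1}(t):=\nu(t,j_i(t),\eps_{m(i)}),\qquad
J_m(t):=\{j_i(t):m(i)=m\}.
\]
For $\xi\in S$ the vectors $(P_{j_{i+1}}-P_{j_i})\xi$ are pairwise orthogonal.
So at least one of those with $m(i)=m$ has norm at most $\eps_m$. Let
$n_m=n_m(t,\xi)\in J_m(t)$ be the least corresponding $j_i$. It is measurable
in $t$, and
\begin{equation}\label{eq-gap}
m\le n_m<\nu(n_m,\eps_m)\le n_{m+1},\qquad
\|(P_{\nu(n_m,\eps_m)}-P_{n_m})\xi\|\le\eps_m.
\end{equation}

\noindent
\textbf{Step 3. An inequality at all scales.}
Put $c_1:=2(c_0+M\eta)$. We claim that, for $\xi\in S$, $N\ge1$ and
$\lambda_1,\dots,\lambda_N\ge0$,
\begin{equation}\label{eq-multi}
\sigma\Big(\xi,\sum_{m=1}^N\lambda_mQ_{n_m}\xi\Big)\ge
-c_1\sum_{m=1}^N\lambda_m\eps_m.
\end{equation}
By continuity we may take the $\lambda_m$ positive and rational. Split $\xi$
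into the orthogonal blocks
\[
\xi^0:=P_{n_1}\xi,\qquad\xi^m:=(P_{n_{m+1}}-P_{n_m})\xi\quad(1\le m<N),\qquad
\xi^N:=Q_{n_N}\xi.
\]
With $\Lambda_m:=\lambda_1+\dots+\lambda_m$, the direction in
\eqref{eq-multi} is $p:=\sum_{m=1}^N\Lambda_m\xi^m$. Put
$\mu_m:=(1-\eps_m)\Lambda_m$ for $m\le N$, and $\mu_{N+1}:=\infty$. Then
$s_m:=1-\mu_m/\mu_{m+1}\ge\eps_m/2$ for $1\le m\le N$. Define
\begin{align*}
p_m&:=\sum_{i=1}^m\mu_i\xi^i&&(0\le m\le N),\\
y_m&:=\xi^0+\sum_{i=1}^{m-1}\Big(1-\frac{\mu_i}{\mu_m}\Big)\xi^i
&&(1\le m\le N+1).
\end{align*}
Then $y_{N+1}=\xi$. For $1\le m\le N$ we have $y_m\in S\cap P_{n_m}H$ and
\[
y_{m+1}=y_m+s_m\frac{p_m}{\mu_m},\qquad
\frac{p_m}{\mu_m}=\frac{p_{m-1}}{\mu_m}+\xi^m.
\]
By \eqref{eq-gap}, inequality \eqref{eq-step} applies with $n=n_m$,
$\eps=\eps_m$, $y=y_m$, $q=p_{m-1}/\mu_m$, $w=\xi^m$ and $s=s_m$. After
multiplication by $\mu_m$ it gives
\[
\sigma(y_{m+1},p_m)\ge\sigma(y_m,p_{m-1})-c_0\Lambda_m\eps_m.
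\]
Summing over $m$ and using $p_0=0$, we get
$\sigma(\xi,p_N)\ge-c_0\sum_m\Lambda_m\eps_m$. Finally,
$\|p-p_N\|\le\eta\sum_m\Lambda_m\eps_m$ and
$\sum_m\Lambda_m\eps_m\le2\sum_m\lambda_m\eps_m$. This proves
\eqref{eq-multi}.

\smallskip\noindent
\textbf{Step 4. A selection on $S$.}
Given $\xi\in S$, take $N$ with $Q_N\xi=0$. By \eqref{eq-multi}, the compact
convex set
\[
\big\{\big(\langle v,Q_{n_m}\xi\rangle+c_1\eps_m\big)_{m\le N}:\
v\in A(\xi)\big\}\subset\R^N
\]
cannot be strictly separated from $\R^N_+$. So it meets $\R_+^N$. As
$Q_{n_m}\xi=0$ for $m>N$, there is $v\in A(t,\xi)$ with
\begin{equation}\label{eq-sel}
\langle v,Q_{n_m(t,\xi)}\xi\rangle\ge-c_1(t)\eps_m\quad\text{for all }m\ge1.
\end{equation}
The set of such pairs $(t,v)$ is measurable. Let $u_\xi(\cdot)$ be a
measurable selection of it, and put
\[
\Gamma_t:=\{(\xi,u_\xi(t)-k(t)\xi):\xi\in S\}\subset\gph F(t,\cdot).
\]

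We check that $\Gamma_t$ is asymptotically $k(t)$-hypomonotone. Let
$x_i\in S$, $x_i\rightharpoonup x$ and $\|x_i-x\|\to\rho$. Pass to a
subsequence along which $\langle u_{x_i},x_i-x\rangle$ tends to its lower
limit $\ell$. Fix $m$. Since $J_m(t)$ is finite, $n_m(t,x_i)$ equals a
constant $n\ge m$ along a further subsequence. Write
$x_i-x=Q_nx_i+(P_nx_i-x)$, and note that
$\|P_nx_i-x\|\to\|Q_nx\|\le\|Q_mx\|$. By \eqref{eq-sel},
$\ell\ge-c_1\eps_m-M\|Q_mx\|$. Letting $m\to\infty$ gives $\ell\ge0$. Since
$\langle x_i,x_i-x\rangle\to\rho^2\le\rho\,\omega(\rho)$, the assertion
follows.

\smallskip\noindent
\textbf{Step 5. Extension to the ball.}
For $x\in\eta\B$ put $G(t,x):=\Gamma_t^\sharp(x)$. By Lemma \ref{lem-hull},
$G(t,x)\subset F(t,x)$, and $G(t,\cdot)$ is asymptotically
$k(t)$-hypomonotone. By weak compactness,
\[
d(w,G(t,x))=\sup_j\,d\big(w,\operatorname{co}
\{u_\xi(t)-k(t)\xi:\ \xi\in S,\ \|\xi-x\|<1/j\}\big).
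\]
The right-hand side is measurable in $(t,x)$, since convex combinations with
rational coefficients suffice. So $G$ has a measurable selection $\varphi$.
Its restriction to $\gph D_\eta$ satisfies (K1) and (K2). By Lemma
\ref{lem-hull}(a), $\varphi^\sharp\subset F$ everywhere, which gives (K3).
\end{proof}

\subsection{Existence theorem}

We can now prove the main result.

\begin{theorem}\label{th-main}
Assume $\mathcal H(C)$, $\mathcal H(f_1)$ and $\mathcal H(f_2)$. Suppose that
\[
F(t,x)\supset F_1(t,x)+\dots+F_p(t,x)\quad\text{for all }(t,x)\in\gph C,
\]
where each $F_i$ is of type I, II or III, with growth function $\gamma_i$.
Then $\mathcal H(F)$ holds with $\gamma_0=6(\gamma_1+\dots+\gamma_p)$.
Consequently, for every $x_0\in C(T_0)$, problem \eqref{eq-P} has an
absolutely continuous solution on $I$ which satisfies the bounds of Theorem
\ref{th-core}.
\end{theorem}

\begin{proof}
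Fix $\eta>0$. Propositions \ref{prop-I} and \ref{prop-III} give cores
$\varphi_i$ of the $F_i$ at level $\eta$, with functions $\kappa_i$. The sum
$\varphi:=\sum_i\varphi_i$ satisfies (K1). It satisfies (K2) with
$\kappa=\sum_i\kappa_i$, because the lower limit is superadditive.

Suppose that $y_n\to x$ in $D_\eta(t)$ and
$\varphi(t,y_n)\rightharpoonup z$. Along a subsequence each
$\varphi_i(t,y_n)$ converges weakly, so $z\in\sum_i\varphi_i^\sharp(t,x)$.
This sum is convex and weakly compact, so it contains $\varphi^\sharp(t,x)$ by
Lemma \ref{lem-hull}(a). Hence (K3) holds, and Theorem \ref{th-core} applies.
\end{proof}

\begin{rem}
By Remark \ref{rem-classes}, the case $p=1$, $\omega(r)=r$ contains the
existence assertions of \cite[Theorem 3.3]{HGT} and of both alternatives of
\cite[Theorem 7]{JNV1}.

The estimates of \cite[Theorem 3.3]{HGT} are recovered as well. In the setting
and notation of that paper, $q$ solves the problem with $F=\{0\}$ and initial
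point $q_0$, and the function $r$ satisfies $\dot r\ge\gamma$ and
$r(T_0)\ge\|x_0-q_0\|$. Since $F\subset\gamma\B$, we have
$\|z\|\le\gamma\le\dot r$. The stability inequality
\cite[Theorem 3.2(b)]{HGT} then gives
\[
\|x(t)-q(t)\|\le\Phi(T_0,T)\Big(\|x_0-q_0\|+\int_{T_0}^t\|z(s)\|\,ds\Big)
\le\Phi(T_0,T)\,r(t).
\]
\end{rem}

The one-sided Lipschitz condition thus yields existence for convex values
(type III) and for compact values (Remark \ref{rem-classes}(c)). It does not
do so for all regular multimappings, even when $C$ is a fixed subspace. The
example below uses the mechanism of the counterexamples to Peano's theorem of
Dieudonn\'e \cite{Die} and Yorke \cite{Yor}, in a form that survives switching
among countably many vector fields.

\begin{proposition}\label{prop-ex}
Let $H=\ell^2\times\ell^2$, $C(t)\equiv C:=\ell^2\times\{0\}$ and
$f_1=f_2=0$. There is a multimapping $F:H\rightrightarrows3\B$ with nonempty
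closed values such that:
\begin{itemize}
\item[(a)] $F$ satisfies \eqref{eq-OSL} on all of $H$ with $k=0$;
\item[(b)] the restriction of $F$ to $C$ is H\"older continuous for the
Hausdorff distance, with every exponent $\alpha\in\,]0,1[$;
\item[(c)] problem \eqref{eq-P} with $x_0=0$ has no solution, whatever
$T>T_0$.
\end{itemize}
\end{proposition}

\begin{proof}
For $u\in\ell^2$ and $s>0$ put
\[
\rho_j(u):=\Big(\sum_{i\ge j}u_i^2\Big)^{1/2},\qquad
(\Pi_su)_j:=(1-\rho_j(u)/s)^+u_j.
\]
The coordinates $u_j$ with $\rho_j(u)<s$ form a vector of norm less than $s$.
Hence $\|\Pi_su\|\le s$. We also have
\[
|(\Pi_su-\Pi_sv)_j|\le|u_j-v_j|+\frac{\|u-v\|}s
\big(|u_j|\mathbf 1_{\rho_j(u)<s}+|v_j|\mathbf 1_{\rho_j(v)<s}\big),
\]
so $\Pi_s$ is $3$-Lipschitz. With $u^+$ the coordinatewise positive part,
define
\[
h(u):=\frac14\sum_{n\ge1}n\,\Pi_{2^{-n}}(u^+),\qquad
\vartheta(r):=\frac14\sum_{n\ge1}n(1-2^nr)^+\quad(r>0).
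\]
Then $h$ has nonnegative coordinates and $\|h\|\le1/2$. For each
$\alpha\in\,]0,1[$,
\[
\|h(u)-h(v)\|\le\frac14\sum_{n\ge1}n\min\{3\|u-v\|,2^{1-n}\}
\le c_\alpha\|u-v\|^\alpha.
\]
If all $u_j$ are positive, then $h(u)_j=\vartheta(\rho_j(u))u_j$. The function
$\vartheta$ is nonincreasing, and $\vartheta(r)\ge N^2/16$ for
$r\le2^{-N-1}$. Therefore
\begin{equation}\label{eq-conv}
\int_0^{1/4}\frac{dr}{r\,\vartheta(r)}<\infty.
\end{equation}

Let $K:=\{u\in\ell^2:\|u\|<1,\ u_j>0\text{ for all }j\}$, and let
$(b_n)_{n\ge1}$ be a dense sequence in $K$. Put $\eps_n:=(1-\|b_n\|)/n$ and
$h_n(u):=b_n+\eps_nh(u)\in K$. For each $u$ the sequence $(h_n(u))_n$ is dense
in $K$, since $K$ has no isolated point and $\eps_n\to0$. With $(e_n)$ the
canonical basis of $\ell^2$, define
\begin{align*}
F(u,0)&:=\{-(h_n(u),e_n):n\ge1\},\\
F(u,u')&:=(-\overline K)\times\{2u'/\|u'\|\}\quad\text{for }u'\ne0.
\end{align*}
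The values are closed and lie in $3\B$, and (b) holds.

To prove (a), let $x=(u,u')$ and $y=(v,v')$ be distinct, and let
$(w,w')\in F(y)$. If $u'\neq0$, the element $(w,2u'/\|u'\|)$ of $F(x)$
satisfies \eqref{eq-OSL} with $k=0$. If $u'=0$ and $v'\ne0$, the second
components contribute at least $\|v'\|>0$ to the inner product, whichever
element of $F(x)$ is chosen. It then suffices to take $-h_n(u)$ close to $w$.
If $u'=v'=0$, then $-w\in K$ and $u_j\ne v_j$ for some $j$. A small change of
the $j$-th coordinate of $-w$ gives $\zeta\in K$ with
$\langle-\zeta-w,u-v\rangle>0$. It then suffices to take $h_n(u)$ close to
$\zeta$.

To prove (c), suppose that $(u(\cdot),0)$ is a solution. The normal cone to
$C$ is $\{0\}\times\ell^2$, so the sets
$E_n:=\{t:\dot u(t)=h_n(u(t))\}$ cover almost all of $I$. Fix $n$ with
$|E_n|>0$. Every coordinate of $u$ is strictly increasing. Hence
$\rho_j(t):=\rho_j(u(t))$ is absolutely continuous, increasing, and positive
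for $t>T_0$. Almost everywhere on $E_n$,
\[
\rho_j\dot\rho_j=\sum_{i\ge j}u_i\dot u_i
\ge\eps_n\sum_{i\ge j}\vartheta(\rho_i)u_i^2
\ge\eps_n\vartheta(\rho_j)\rho_j^2.
\]
For all $j$ so large that $\rho_j(T)\le1/4$, it follows that
\[
\eps_n|E_n|\le\int_{T_0}^T\frac{\dot\rho_j}{\rho_j\vartheta(\rho_j)}\,dt
=\int_0^{\rho_j(T)}\frac{dr}{r\,\vartheta(r)}.
\]
Since $u(T)\in\ell^2$, we have $\rho_j(T)\to0$. By \eqref{eq-conv} the
right-hand side tends to $0$, a contradiction.
\end{proof}

\end{document}
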